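\documentclass[12pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Approximate Equilibria in Games of In-Degree Two Can Require Support $\Omega(\log^2 m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Babichenko \cite{bab} proved that $n$-player $m$-action graphical games of constant degree have approximate Nash equilibria with supports of size $O(\log n+\log m)$. We show that the term $\log n$ cannot be removed. As in \cite{bab}, the degree bounds the number of players on whom a payoff depends, and a player may influence any number of others. We consider errors $\eps\le 10^{-5}$ and prove the following.

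1. For fixed $\eps$ and every large $m$, there is a game of degree two with $m^{O(\log m)}$ players in which every Nash $\eps$-equilibrium has a player with support of size $\Omega(\log^2 m)$.

2. For degree $d\ge2$ and $n,m\ge (d/\eps)^C$, where $C$ is an absolute constant, the lower bound is $\Omega(\eps^{-2}\min\{\log n,\ d\log^2 m/\log(1/\eps)\})$. If in addition $m\le n\le m^{d\log m/\log(1/\eps)}$, this matches the upper bound of Babichenko, Barman, and Peretz \cite{bbp} up to an absolute constant.

3. For every large $m$ there is a $1/k$-Lipschitz $m$-action game of degree $2k$, where $k=\Theta(\log^2 m)$, that has no pure Nash $10^{-5}$-equilibrium.
\end{abstract}

\section{Introduction}

How many actions does a player have to use in an approximate Nash equilibrium? For two players with $m$ actions and a small constant error the answer is $\Theta(\log m)$. Alth\"ofer \cite{alt} proved both bounds for zero-sum games, and Lipton, Markakis, and Mehta \cite{lmm} extended the upper bound to all two-player games. For $n$ players, Babichenko \cite{bab} obtained the bound $O(d(\log n+\log m)/\eps^2)$ in graphical games of degree $d$, that is, games in which every payoff depends on at most $d$ other players. Babichenko, Barman, and Peretz \cite{bbp} then obtained $O(\log(nm/\eps)/\eps^2)$ in all games, which removes the factor $d$.

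In both results the term $\log n$ comes from a union bound over the players, and it is natural to suspect that it is unnecessary when $d$ is constant. The lower bounds in terms of $n$ that are proved in this line of work concern other questions. It is shown in \cite{bbp} that sampling from a given equilibrium can require $\Omega(\log n)$ samples. Arieli and Babichenko \cite{ab} prove that approximate correlated equilibria can require $\Omega(\log n)$ action profiles. They also prove that rounding a given Nash equilibrium to an adjacent grid point can require a grid of size $\Omega(\sqrt{\log n})$. None of these results excludes an approximate Nash equilibrium with supports of size $O(\log m)$.

We construct games that exclude it, already in degree two. Our results hold for $\eps\le10^{-5}$ and are as follows.

1. For fixed $\eps$, games of degree two with $n=m^{\Theta(\log m)}$ players can require support $\Omega(\log^2m)=\Omega(\log n)$ (see Corollary \ref{cor:square}).

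2. We give a lower bound in terms of $n$, $m$, $d\ge 2$ and $\eps$, valid when $n$ and $m$ exceed a fixed power of $d/\eps$ (see Theorem \ref{theo:main}). If also $m\le n\le m^{d\log m/\log(1/\eps)}$, the worst-case support size in games of degree $d$ is $\Theta(\log n/\eps^2)$, the same order as in arbitrary games (see Corollary \ref{cor:tight}).

3. The bound in \cite{bab} is derived from a bound on pure equilibria of Lipschitz games, which follows Azrieli and Shmaya \cite{as}. The number of players cannot be removed from that bound either (see Theorem \ref{theo:lip}).

In our games some players influence very many others. The definition in \cite{bab} allows this, and we explain in Section \ref{sec:disc} why it cannot be avoided.

The squared logarithm comes from convex geometry. Figiel, Lindenstrauss, and Milman \cite{flm} proved that a centrally symmetric polytope with at most $m$ vertices and at most $m$ facets has dimension $O(\log^2m)$. This order is attained by certain Hanner polytopes \cite{han,flm}; see Milo \cite{milo} for a recent account. We let one player choose a facet of such a polytope and another player choose a vertex. If the first player uses only a few facets compared with the dimension, then there is a boundary point against which she has a large regret, and this point can be chosen continuously in her strategy. A large group of observers, like the observers in \cite{ab}, can compute the point. The computation uses gadgets from PPAD-hardness proofs \cite{dgp,pure}.

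The main difficulty is to make the second player play this point. It has about $\log^2m$ coordinates, whereas he sees only two actions, or $O(\log m)$ bits. We resolve this with a chain of players who choose vertices and facets alternately, in decreasing dimensions. Each of them is used to correct the error of the previous one, in such a way that errors do not accumulate (see Proposition \ref{prop:sender}).

Section \ref{sec:pre} fixes notation and develops the two tools that we need. Section \ref{sec:main} contains the lower bound for graphical games, and Section \ref{sec:lip} applies it to Lipschitz games. We close in Section \ref{sec:disc} with the role of the assumptions and an open problem.

\section{Preliminaries}\label{sec:pre}

Player $i$ has a finite action set $A_i$ and a payoff function $u_i:\times_jA_j\to[0,1]$, which is extended to mixed profiles by taking expectations. A mixed profile $x$ is a \emph{Nash $\eps$-equilibrium} if $u_i(a_i,x_{-i})\le u_i(x)+\eps$ for all $i$ and all $a_i\in A_i$. In that case no mixed deviation gains more than $\eps$ either. We do not require the equilibrium to be well supported.

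A game is a \emph{graphical game of degree $d$} if each $u_i$ is a function of $a_i$ and of the actions of at most $d$ other players. It is \emph{polymatrix} if each $u_i$ is a sum of terms, each of which involves $a_i$ and at most one other action. When the actions of a player are numbers or vectors, we call their expectation his \emph{mean action}. All logarithms are natural, and $r_+=\max\{r,0\}$.

It suffices to build games with \emph{at most} $n$ players and \emph{at most} $m$ actions each. Indeed, we can add players who have constant payoffs and influence nobody, and we can duplicate actions. Merging the duplicates turns an $\eps$-equilibrium of the larger game into an $\eps$-equilibrium of the original game, and it enlarges no support.

The upper bound with which we compare our result is the following.

\begin{proposition}[{\cite[Corollary 1]{bbp}}]\label{prop:bbp}
For every integer $k>8\eps^{-2}\log(8nm/\eps)$, every $n$-player $m$-action game has a Nash $\eps$-equilibrium in which all probabilities are multiples of $1/k$. In particular, all its supports have size at most $k$.
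\end{proposition}

In the constructions we assume that $\eps\le10^{-5}$ and that $1/\eps$ is an integer, and we put
\begin{equation}\label{eq:par}
\delta=100\eps,\qquad R=\lfloor 10^{-4}/\eps\rfloor\ge10,\qquad \eta=R\delta\le\frac1{100}.
\end{equation}
A quantity is \emph{polynomial} in some parameters if it is bounded by one fixed polynomial in them.

\subsection{Dual pairs}

We first show that a small set of sign vectors can measure the $\ell_1$ norm up to the factor $R$. Sharper statements of this kind are known for random polytopes (see Giannopoulos and Hartzoulaki \cite{gh}). We include a short proof of the version that we use.

\begin{lemma}\label{lem:signs}
Let $q\ge1$ and $s\ge0$ be integers. There is a set $\mathcal T\subset\{-1,1\}^q$ of size at most $3q^2R^2\exp(64s/R^2)$ such that
\[
\|z\|_1\le R\max_{T\in\mathcal T}\ip Tz
\]
for every $z\in\mathbb R^q$ that has at least half of its $\ell_1$ norm on at most $s$ coordinates.
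\end{lemma}

\begin{proof}
Let $\beta=8/R<1$, and fix $\sigma\in\{-1,0,1\}^q$ with at most $s$ nonzero entries. For a uniformly random $T\in\{-1,1\}^q$, the weight $\omega(T)=\prod_i(1+\beta\sigma_iT_i)$ is positive and satisfies
\[
\mathbb E[\omega]=1,\qquad \mathbb E[\omega T_i]=\beta\sigma_i,\qquad \mathbb E[\omega^2]\le e^{\beta^2s}.
\]
Draw a batch of $\lceil64(q+1)\beta^{-2}e^{\beta^2s}\rceil$ independent vectors. Call the batch \emph{good for $\sigma$} if the averages of $\omega,\omega T_1,\dots,\omega T_q$ over it are all within $\beta/4$ of their expectations. By Chebyshev's inequality and a union bound, it fails to be good with probability at most $1/4$. There are at most $3^q$ vectors $\sigma$, and $3^q4^{-q}<1$. Hence there are $q$ batches such that each $\sigma$ has a good one among them. Let $\mathcal T$ be their union, which has the stated size.

Given $z$, let $\sigma$ be the sign of $z$ on the coordinates in the statement and zero elsewhere. Over a batch that is good for $\sigma$, the average of $\omega(T)\ip Tz$ is at least
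\[
\beta\ip\sigma z-\frac\beta4\|z\|_1\ge\frac\beta4\|z\|_1,
\]
and the average of $\omega$ is at most $2$. Therefore some $T$ satisfies $\ip Tz\ge\beta\|z\|_1/8$.
\end{proof}

Let $V,W\subset\mathbb Z^D$ be finite sets, each of which is symmetric about the origin and spans $\mathbb R^D$. They define the norms
\[
\|z\|_V=\max_{v\in V}\ip vz,\qquad \|y\|_W=\max_{w\in W}\ip wy.
\]
We call $(V,W)$ a \emph{dual pair} of \emph{dimension} $D$ and \emph{size} $\max\{|V|,|W|\}$ if the following hold.

(D1) $\ip yz\le\|y\|_W\|z\|_V$ for all $y,z\in\mathbb R^D$.

(D2) $\sum_i|v_iw_i|\le R$ for all $v\in V$ and $w\in W$.

\begin{remark}\label{rem:pair}
We will use three simple properties of a dual pair.

(a) Exchanging $V$ and $W$ gives a dual pair. So does projecting both sets onto the first $j$ coordinates; to check (D1), pad $y$ and $z$ with zeros.

(b) If $\|y\|_W\le1$, then $y\in\conv V$, because by (D1) no hyperplane separates $y$ from $V$.

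(c) In every coordinate, each of the two sets has a vector with a nonzero integer entry. Hence $\|y\|_\infty\le\|y\|_W$, and by (D2) all entries are at most $R$ in absolute value. Also, the dimension is at most the size.
\end{remark}

The next lemma applies the recursion that defines the extremal Hanner polytopes \cite{flm,milo} to a starting pair supplied by Lemma \ref{lem:signs}.

\begin{lemma}\label{lem:pair}
There is an absolute constant $C_1\ge1$ such that for every $M\ge R^{C_1}$ and every positive integer
\[
D\le \frac{R^2\log^2M}{4C_1^2\log R}
\]
there is a dual pair of dimension $D$ and size at most $M$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:signs} with $q=s=R^2\lceil\log R\rceil$. Let $V=\{\pm RT:T\in\mathcal T\}$, and let $W$ consist of the standard unit vectors and their negatives. Then $\|y\|_W=\|y\|_\infty$ and $\|z\|_V\ge\|z\|_1$, which gives (D1), and (D2) is immediate. This pair has dimension $q$ and size at most $R^{C_1}/4$ for a suitable $C_1$.

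If $(V,W)$ is a dual pair, then so is
\[
\big(V\times V,\ (W\times\{0\})\cup(\{0\}\times W)\big).
\]
Indeed, the two new norms are $\|z_1\|_V+\|z_2\|_V$ and $\max\{\|y_1\|_W,\|y_2\|_W\}$, which gives (D1), and only one block contributes to the sum in (D2). Apply this operation once, and then once more with the roles of the two sets exchanged. The dimension is multiplied by $4$, and the new sets have at most $2|V|^2$ and $4|W|^2$ elements. Thus four times the size is at most squared.

After $t$ such rounds the dimension is $4^tq$ and the size is at most $R^{C_12^t}$. The largest $t$ with $R^{C_12^t}\le M$ satisfies $2^t\ge\log M/(2C_1\log R)$, and so $4^tq\ge D$. Finally, project onto the first $D$ coordinates.
\end{proof}

\subsection{From circuits to games of degree two}

A \emph{statistic} is a function $f:A_i\to[-1,1]$ of the action of one player. Its \emph{value} at a mixed profile is its expectation. The next lemma lets a group of players read several statistics and evaluate a function of their values. The reading has error $\delta$, which may be much larger than the inverse of the Lipschitz constant of the function. What matters is that all the outputs are consistent with \emph{one} reading.

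\begin{lemma}\label{lem:device}
Let $G:[-1,1]^N\to[-1,1]^{N'}$ be $L$-Lipschitz with respect to the maximum norms, where $L$ is a positive integer. Suppose that a Boolean circuit of size $S$ computes $G(t)$, to within $\eps$ in each coordinate, whenever the coordinates of $t$ are multiples of $\eps/L$. Given $N$ statistics, we can add a group of two-action players, called a \emph{device for $G$}, with the following properties.

(i) The number of added players is polynomial in $N,N',L,S,1/\eps$. Each of them has a polymatrix payoff that depends on at most two other players. Among them are $N'$ \emph{outputs}, whose actions are $-1$ and $1$.

(ii) Whatever the payoffs of the players outside the device are, for every Nash $\eps$-equilibrium there is a \emph{reading} $t\in[-1,1]^N$ such that
\[
\|t-\xi\|_\infty\le\delta\qquad\text{and}\qquad\|o-G(t)\|_\infty\le\delta,
\]
where $\xi$ lists the values of the statistics and $o$ lists the mean actions of the outputs.
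\end{lemma}

The proof adapts the use of many copies of a circuit from Daskalakis, Goldberg, and Papadimitriou \cite{dgp}, and the purification and sorting steps from Deligkas, Fearnley, Hollender, and Melissourgos \cite{pure}.

\begin{proof}
\emph{Gates.} A \emph{gate} $(\varphi,\theta)$ is a player who receives the constant $\theta$ for action $0$ and receives $\varphi$ for action $1$, where $\varphi\in[0,1]$ is a function of the actions of other players. Fix an $\eps$-equilibrium. A gate is \emph{on} if it plays $1$ with probability at least $0.9$, \emph{off} if this probability is at most $0.1$, and \emph{undecided} otherwise. By the equilibrium condition, a gate is on if $\mathbb E\varphi\ge\theta+10\eps$ and off if $\mathbb E\varphi\le\theta-10\eps$.

If $a$ and $b$ are the actions of two gates, then $(1-a,\,0.5)$, $(\frac{a+b}2,\,0.7)$ and $(\frac{a+b}2,\,0.3)$ implement NOT, AND and OR. Thus any Boolean circuit is evaluated correctly when none of its inputs is undecided. Moreover, AND is off as soon as one input is off, and OR is on as soon as one input is on. The majority of $H$ bits is computed by $O(H^2)$ AND and OR gates, using a sorting network. By induction over its gates, this circuit is on whenever more than half of its inputs are on, and off whenever more than half of them are off, regardless of the remaining inputs.

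\emph{Reading the statistics.} Append the actions of the $N'$ outputs to the list of statistics, so that $\xi_{N+j}=o_j$. For the $i$-th statistic $f_i$ and each $l=1,\dots,2/\eps$, add the gate $(\frac{1+f_i}2,\frac{l\eps}2)$. This gate is
\begin{equation}\label{eq:comp}
\text{on if }\ l\le\frac{1+\xi_i}\eps-20,\qquad\text{off if }\ l\ge\frac{1+\xi_i}\eps+20.
\end{equation}
Let $H=6(N+N')/\eps$, which is three times the number of these gates. To each such gate $X_0$ attach a chain of gates $X_r,Y_r$, for $r=1,\dots,HL$. For both $X_r$ and $Y_r$, the function $\varphi$ is the action of $X_{r-1}$. The constant $\theta$ is $0.7$ for $X_r$ and $0.3$ for $Y_r$.

If $X_{r-1}$ is on, then all later gates of the chain are on, and if it is off, they are all off. If $X_{r-1}$ plays $1$ with probability at least $1/2$, then $Y_r$ is on, and otherwise $X_r$ is off. Hence $Y_1,\dots,Y_{HL}$ consists of an initial segment of gates that are on, then at most one undecided gate, and then gates that are off.

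For the chain $(i,l)$, let $\lambda_{il}$ be the fraction of the gates $Y_r$ that are on. For $h=1,\dots,H$, let $\lambda^h_{il}$ be this fraction among the $L$ gates with $r\equiv h\pmod H$. The gates that are on form an initial segment, so $|\lambda^h_{il}-\lambda_{il}|\le1/L$. Define
\[
t_i=-1+\eps\sum_l\lambda_{il},\qquad t_i^h=-1+\eps\sum_l\lambda^h_{il}.
\]
These numbers lie in $[-1,1]$, and $t_i^h$ is a multiple of $\eps/L$. In the two cases of \eqref{eq:comp} the fractions $\lambda_{il}$ and $\lambda_{il}^h$ are both $1$ or both $0$, and at most $40$ values of $l$ fall in neither case. Therefore
\begin{equation}\label{eq:read}
|t_i-\xi_i|\le21\eps,\qquad|t^h_i-\xi_i|\le21\eps,\qquad|t_i^h-t_i|\le40\eps/L.
\end{equation}
The reading is $t=(t_1,\dots,t_N)$. We also write $t^h=(t^h_1,\dots,t^h_N)$.

\emph{Setting the outputs.} For each $h$, add a Boolean circuit whose inputs are the gates $Y_r$ with $r\equiv h\pmod H$ in all chains. The circuit counts ones to obtain the numbers $t_i^h$, and it computes the given approximation $\widetilde G(t^h)$ of $G(t^h)$. For each $j\le N'$ it then computes the bit $B_j^h$ that indicates whether $\widetilde G_j(t^h)\ge t^h_{N+j}$. Feed $B_j^1,\dots,B_j^H$ into a majority circuit. Output $j$ is the gate $(a,0.5)$, where $a$ is the action of the last gate of this majority circuit, and we rename its action $0$ as $-1$. Property (i) is now clear.

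Each chain has at most one undecided gate $Y_r$. Hence for at least $2H/3$ values of $h$, the $h$-th circuit has no undecided input and is evaluated correctly. By \eqref{eq:read},
\[
|\widetilde G_j(t^h)-G_j(t)|\le41\eps,\qquad|t^h_{N+j}-o_j|\le21\eps.
\]
Suppose that $G_j(t)>o_j+\delta$. Then $B_j^h$ is on for all these $h$, so the majority is on. Output $j$ therefore prefers action $1$ by at least $0.4$, and it plays $-1$ with probability at most $2.5\eps$. This gives $o_j\ge1-5\eps$ and hence $G_j(t)>1$, which is impossible. The case $G_j(t)<o_j-\delta$ is symmetric, and (ii) follows.
\end{proof}

\section{Graphical Games}\label{sec:main}

\begin{theorem}\label{theo:main}
There are absolute constants $c,C>0$ with the following property. Let $0<\eps\le10^{-5}$, $d\ge2$, and $n,m\ge(d/\eps)^C$. Then there is an $n$-player $m$-action polymatrix graphical game of degree $d$ with a player whose support, in every Nash $\eps$-equilibrium, has size at least
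\[
\frac c{\eps^2}\min\left\{\log n,\ \frac{d\log^2m}{\log(1/\eps)}\right\}.
\]
\end{theorem}

Taking $n=m^{d\lceil\log m\rceil}$ shows how large any upper bound that does not involve $n$ has to be.

\begin{corollary}\label{cor:square}
Fix $\eps\le10^{-5}$. For every $d\ge2$ and $m\ge(d/\eps)^C$ there is an $m$-action graphical game of degree $d$, with $m^{d\lceil\log m\rceil}$ players, in which every Nash $\eps$-equilibrium has a player with support of size $\Omega(d\log^2m)$.
\end{corollary}

In particular, Theorem 1 of \cite{bab} becomes false if the term $\log n$ is deleted, whatever constant is put in front of $d\log m/\eps^2$. Together with Proposition \ref{prop:bbp}, our theorem also gives a range in which the order of the support size is determined exactly.

\begin{corollary}\label{cor:tight}
Let $\eps\le10^{-5}$, $d\ge2$, and $(d/\eps)^C\le m\le n\le m^{d\log m/\log(1/\eps)}$. Let $s$ be the least number such that every $n$-player $m$-action graphical game of degree $d$ has a Nash $\eps$-equilibrium with all supports of size at most $s$. Then $s=\Theta(\log n/\eps^2)$, with absolute implied constants.
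\end{corollary}

The proof of Theorem \ref{theo:main} rests on two propositions, in which we use the parameters \eqref{eq:par}. Let $(V,W)$ be a dual pair, and suppose that a statistic is given for every $w\in W$. We say that these statistics \emph{announce} a point $y$ at a mixed profile if their values $\xi_w$ satisfy
\[
|R\xi_w-\ip wy|\le\eta\qquad\text{for all }w\in W.
\]
The first proposition makes a player who sees only two others play an announced point. The error does not depend on the dimension.

\begin{proposition}\label{prop:sender}
Let $(V,W)$ be a dual pair of size at most $M$, and let a statistic be given for every $w\in W$. We can add a group of players, whose number is polynomial in $M$ and $1/\eps$, with the following properties. Each of them has at most $M$ actions and a polymatrix payoff that depends on at most two other players. One of them, the \emph{sender}, has action set $V$. Whatever the payoffs outside the group are, if the statistics announce a point $y\in\conv V$ at a Nash $\eps$-equilibrium, then the mean action $\bar v$ of the sender satisfies
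\[
\|\bar v-y\|_W\le20\eta.
\]
\end{proposition}

\begin{proof}
We use induction on the dimension $D$, for all dual pairs at once. For $z\in\mathbb R^D$ let $z'$ denote its first $D-1$ coordinates, and let $V',W'$ be the corresponding projections of $V,W$. The induction hypothesis will be applied to the \emph{exchanged} pair $(W',V')$, which is a dual pair by Remark \ref{rem:pair}(a). For $D=1$, everything below that refers to the first $D-1$ coordinates is omitted, and no hypothesis is needed.

\emph{Construction.} Add a sender with action set $V$, and denote his action by $v$. For every $w\in W$ we have two statistics, the given one and $\ip wv/R$. The latter lies in $[-1,1]$ by (D2). Write a vector of readings of these statistics as $t=(t_w,\tilde t_w)_{w\in W}$. Let $\kappa=\lceil\delta^{-1}\log M\rceil$, let $\pi$ be the probability distribution on $W$ with $\pi_w$ proportional to $\exp(\kappa(t_w-\tilde t_w))$, and set
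\[
z(t)=\sum_{w\in W}\pi_w\,w\in\conv W.
\]
The entropy of $\pi$ is at most $\log M$, and therefore
\begin{equation}\label{eq:soft}
\sum_w\pi_w(t_w-\tilde t_w)\ge\frac1\kappa\log\sum_we^{\kappa(t_w-\tilde t_w)}-\frac{\log M}\kappa\ge\max_w(t_w-\tilde t_w)-\delta.
\end{equation}
Let $\mu=\max_{w\in W}|w_D|$. Add a device that reads these statistics, for the map
\[
G(t)=\left(\Big(\frac{\ip{a}{z(t)'}}R\Big)_{a\in V'},\ \frac{z(t)_D}\mu\right).
\]
All coordinates of $G$ lie in $[-1,1]$. The map is $O(\kappa)$-Lipschitz, and it can be evaluated to within $\eps$ by a circuit of size polynomial in $M$ and $1/\eps$. So Lemma \ref{lem:device} applies.

Now apply the induction hypothesis to $(W',V')$, taking the actions of the outputs indexed by $V'$ as the given statistics. This yields a second sender, whose action we denote by $b\in W'$. Let $\sigma\in\{-1,1\}$ be the action of the last output. The payoff of the first sender is
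\[
\frac12+\frac{\ip{v'}b+\mu\,v_D\,\sigma}{4R}.
\]
By (D2), each of the two terms in the numerator is at most $R$ in absolute value. So the payoff lies in $[0,1]$, is polymatrix, and depends on at most two other players. The whole construction consists of $D\le M$ senders and $D$ devices, so it has polynomially many players.

\emph{Analysis.} Fix an $\eps$-equilibrium at which $y\in\conv V$ is announced. Put $e=y-\bar v$, let $t$ be the reading of the device, and write $z=z(t)$. For every $w$ we have $|Rt_w-\ip wy|\le2\eta$ and $|R\tilde t_w-\ip w{\bar v}|\le\eta$. Hence $R(t_w-\tilde t_w)$ is within $3\eta$ of $\ip we$, and \eqref{eq:soft} gives
\begin{equation}\label{eq:one}
\ip ez\ge\|e\|_W-7\eta.
\end{equation}

Let $\bar b$ and $\bar\sigma$ be the mean actions of the second sender and of the last output, and put $\bar z=(\bar b,\mu\bar\sigma)$. A strategy of the first sender with mean action $y$ exists because $y\in\conv V$. Deviating to it gains $\ip e{\bar z}/(4R)$, and so
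\begin{equation}\label{eq:two}
\ip e{\bar z}\le4R\eps\le\eta.
\end{equation}

It remains to compare $z$ with $\bar z$. The outputs indexed by $V'$ announce the point $z'\in\conv W'$. By the induction hypothesis,
\[
\|(z'-\bar b,0)\|_V=\|z'-\bar b\|_{V'}\le20\eta\le\frac12.
\]
In the last coordinate we have $|z_D-\mu\bar\sigma|\le\mu\delta$. We also have $|e_D|\le2R/\mu$ by (D2), since $y$ and $\bar v$ lie in $\conv V$. Applying (D1) to $e$ and $(z'-\bar b,0)$, we obtain
\begin{equation}\label{eq:three}
\ip e{z-\bar z}\le\frac12\|e\|_W+2\eta.
\end{equation}
Inequalities \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} give $\|e\|_W-7\eta\le\frac12\|e\|_W+3\eta$, that is, $\|e\|_W\le20\eta$.
\end{proof}

The error of the second sender enters \eqref{eq:three} only as a factor in front of $\|e\|_W$. This is why the bound is the same at every level of the induction.

The second proposition uses senders to penalize every strategy whose support is small compared with the dimension.

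\begin{proposition}\label{prop:large}
There is an absolute constant $C_2\ge1$ with the following property. Let $(V,W)$ be a dual pair of dimension $D$ and size at most $M$, let $\ell\ge1$ be an integer, and put $Q=\ell D$. Then there is a polymatrix graphical game of degree $\max\{\ell,2\}$, with at most $\ell M$ actions per player and at most
\[
(\ell M/\eps)^{C_2}\exp(C_2Q/R^2)
\]
players, in which one player has support larger than $Q/8$ in every Nash $\eps$-equilibrium.
\end{proposition}

\begin{proof}
Call this player $0$. Split $\mathbb R^Q$ into $\ell$ blocks of dimension $D$. The action set $A$ of player $0$ consists of the vectors that equal an element of $W$ in one block and vanish in the other blocks. Put $q=|A|\le\ell M$ and $s=\lfloor Q/8\rfloor$. For $y=(y^1,\dots,y^\ell)\in\mathbb R^Q$ write
\[
\|y\|=\max_{a\in A}\ip ay=\max_j\|y^j\|_W.
\]
By Remark \ref{rem:pair}(c), $\|y\|_\infty\le\|y\|\le RQ\|y\|_\infty$.

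\emph{Step 1: a point that is far from all sparse mixtures.} Let $Z$ be the set of all sums $\sum_{a\in A}p_a\,a$ in which the coefficients lie in $[0,1]$ and at most $Q/2$ of them are nonzero. Let $\rho=1/(200\,qRQ^3)$. We claim that there is a point $z_0$ with
\begin{equation}\label{eq:z0}
\|z_0\|_1\le\frac14\qquad\text{and}\qquad\|z_0-z\|_\infty\ge\rho\quad\text{for all }z\in Z.
\end{equation}
Rounding the coefficients down to multiples of $\rho/(RQ)$ moves a point of $Z$ by at most $\rho$ in the maximum norm. There are at most $(2qRQ/\rho)^{Q/2}$ rounded points. The cubes of radius $2\rho$ around them cover a fraction of the cube $[-\frac1{4Q},\frac1{4Q}]^Q$ that is at most
\[
(2qRQ/\rho)^{Q/2}(8Q\rho)^Q=(128\,qRQ^3\rho)^{Q/2}<1.
\]
Any uncovered point of that cube satisfies \eqref{eq:z0}.

\emph{Step 2: estimating the strategy of player $0$.} Take $\mathcal T\subset\{-1,1\}^A$ from Lemma \ref{lem:signs}, with the present $q$ and $s$. Each $T\in\mathcal T$ is a statistic of player $0$, and its value is $\ip Tx$ when she plays $x\in\Delta(A)$. For $t\in[-1,1]^{\mathcal T}$, let $p(t)$ be the unique minimizer over $p\in\Delta(A)$ of
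\[
F_t(p)=\sum_{T\in\mathcal T}\big(t_T-\delta-\ip Tp\big)_+^2+\delta^2\|p\|_2^2.
\]
Let $\hat p(t)_a=(p(t)_a-2/Q)_+$. For every $t$, the vector $\hat p(t)$ has at most $Q/2$ nonzero coordinates.

Suppose that $x$ has support of size at most $s$, and that $|t_T-\ip Tx|\le\delta$ for all $T$. Then $F_t(p(t))\le F_t(x)\le\delta^2$. Hence $t_T-\ip T{p(t)}\le2\delta$, and so $\ip T{x-p(t)}\le3\delta$, for all $T$. The positive coordinates of $x-p(t)$ lie in the support of $x$ and carry half of its $\ell_1$ norm. Lemma \ref{lem:signs} therefore gives $\|x-p(t)\|_1\le3\eta$. Passing from $p(t)$ to $\hat p(t)$ does not increase the error outside the support of $x$, and it changes each of the other coordinates by at most $2/Q$. Thus
\begin{equation}\label{eq:est}
\|x-\hat p(t)\|_1\le3\eta+\frac{2s}Q\le3\eta+\frac14.
\end{equation}

\emph{Step 3: the point to be played against her.} For every $t\in[-1,1]^{\mathcal T}$ define
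\[
z(t)=\sum_{a\in A}\hat p(t)_a\,a\in Z,\qquad y(t)=\frac{z_0-z(t)}{\|z_0-z(t)\|}.
\]
By \eqref{eq:z0} the denominator is at least $\rho$. We have $\ip{z_0-z(t)}{y(t)}\ge0$ and $\|y(t)\|_\infty\le1$, so
\begin{equation}\label{eq:pun}
\|y(t)\|=1\qquad\text{and}\qquad\ip{z(t)}{y(t)}\le\ip{z_0}{y(t)}\le\frac14.
\end{equation}
Let $G(t)$ list the numbers $\ip w{y(t)^j}/R$ for $w\in W$ and $j=1,\dots,\ell$. They lie in $[-1,1]$.

We check the hypotheses of Lemma \ref{lem:device}. The function $F_t$ is $2\delta^2$-strongly convex. When $t$ is replaced by $t^*$, its gradient changes by at most $2|\mathcal T|\sqrt q\,\|t-t^*\|_\infty$ in the Euclidean norm. Adding the first-order optimality conditions of the two minimizers gives
\[
\|p(t)-p(t^*)\|_2\le\delta^{-2}|\mathcal T|\sqrt q\,\|t-t^*\|_\infty.
\]
The remaining operations are a truncation, linear maps with entries bounded by $R$, and a division by a norm that is at least $\rho$. Hence the Lipschitz constant of $G$ is polynomial in $|\mathcal T|$, $\ell M$ and $1/\eps$.

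After a slack variable is introduced for each $T$, minimizing $F_t$ is a convex quadratic program. Such programs with rational data can be solved in polynomial time \cite{ktk}. The sets $A$ and $\mathcal T$, and polynomially many digits of $z_0$, can be built into a circuit. So $G$ can be evaluated to within $\eps$, on the required grid, by a circuit whose size is polynomial in the same three parameters.

\emph{Step 4: the game.} Add a device for $G$ that reads the statistics $T\in\mathcal T$. For each block $j$, apply Proposition \ref{prop:sender} to the outputs of that block, and denote the action of the resulting sender by $v^j$. The payoff of player $0$ for action $a$ is
\[
\frac12+\frac{\ip a{(v^1,\dots,v^\ell)}}{2R}.
\]
It lies in $[0,1]$ by (D2), is polymatrix, and depends on at most $\ell$ other players. Since $|\mathcal T|\le3q^2R^2\exp(8Q/R^2)$, the number of players is as stated.

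Suppose that in some $\eps$-equilibrium player $0$ uses a strategy $x$ with support of size at most $s$. Let $t$ be the reading of the device for $G$, let $y=y(t)$, and let $\bar v\in\mathbb R^Q$ list the mean actions of the $\ell$ senders. Each block $y^j$ is announced by the outputs of that block, and it lies in $\conv V$ by Remark \ref{rem:pair}(b). Proposition \ref{prop:sender} gives $\|\bar v-y\|\le20\eta$. Hence the best action of player $0$ satisfies
\[
\max_{a\in A}\ip a{\bar v}\ge1-20\eta.
\]
On the other hand, $|\ip ay|\le1$ for all $a\in A$, so \eqref{eq:est} and \eqref{eq:pun} give
\[
\sum_ax_a\ip a{\bar v}\le\sum_ax_a\ip ay+20\eta\le\ip{z(t)}y+\|x-\hat p(t)\|_1+20\eta\le\frac12+23\eta.
\]
Player $0$ can therefore gain at least $(\frac12-43\eta)/(2R)\ge0.035/R>\eps$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Replacing $\eps$ by $1/\lfloor1/\eps\rfloor$ can only enlarge the set of $\eps$-equilibria. It preserves the hypotheses and changes the claimed bound by at most a constant factor. So we may assume that $1/\eps$ is an integer. Let
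\[
M=\big\lfloor\min\{m^{1/2},\,n^{1/(4C_2)}\}\big\rfloor,\qquad D_0=\frac{R^2\log^2M}{4C_1^2\log R},\qquad Q_0=\frac{R^2\log n}{2C_2}.
\]
If $C$ is large enough, then $M\ge(d/\eps)^{C_1}\ge R^{C_1}$ and $D_0,Q_0\ge1$. Put
\[
D=\lfloor\min\{D_0,Q_0\}\rfloor,\qquad\ell=\min\{d,\lfloor Q_0/D\rfloor\},\qquad Q=\ell D.
\]
Then $\frac12\min\{Q_0,dD_0\}\le Q\le Q_0$.

Lemma \ref{lem:pair} provides a dual pair of dimension $D$ and size at most $M$. Apply Proposition \ref{prop:large} to it. The resulting game has degree at most $d$, and every player has at most $dM\le M^2\le m$ actions. The number of players is at most $M^{2C_2}\exp(C_2Q_0/R^2)\le n$. In every $\eps$-equilibrium, the support of player $0$ is larger than $\frac1{16}\min\{Q_0,dD_0\}$.

Since $R=\Theta(1/\eps)$, we have $Q_0=\Omega(\log n/\eps^2)$. If $M=\lfloor m^{1/2}\rfloor$, then $dD_0=\Omega(d\log^2m/(\eps^2\log(1/\eps)))$. Otherwise $\log M=\Omega(\log n)$, and since $\log M\ge\log R$ we get $dD_0=\Omega(\log n/\eps^2)$. In both cases the stated bound follows.
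\end{proof}

\section{Lipschitz Games}\label{sec:lip}

A game is \emph{$\lambda$-Lipschitz} if a change in the action of one player changes the payoff of any other player by at most $\lambda$. The argument of Azrieli and Shmaya \cite{as}, in the form used in \cite{bab}, shows that an $n$-player $m$-action $\lambda$-Lipschitz game of degree $d$ has a pure Nash $\eps$-equilibrium with
\begin{equation}\label{eq:as}
\eps=O\big(\lambda\sqrt{d\log(nm)}\big).
\end{equation}

\begin{theorem}\label{theo:lip}
For every sufficiently large $m$ there are an integer $k=\Theta(\log^2m)$ and a $1/k$-Lipschitz game of degree $2k$, with $m$ actions and $m^{\Theta(\log m)}$ players, that has no pure Nash $10^{-5}$-equilibrium.
\end{theorem}

For these games $\lambda\sqrt{d\log(nm)}$ is of constant order, so \eqref{eq:as} is attained up to a constant factor. In contrast, $\lambda\sqrt{d\log(dm)}$ tends to zero. Thus $n$ cannot be deleted from \eqref{eq:as}, and it cannot be replaced by the degree.

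\begin{proof}[Proof of Theorem \ref{theo:lip}]
Take the game of Corollary \ref{cor:square} with $d=2$ and $\eps=10^{-5}$, and choose $k=\Theta(\log^2m)$ smaller than the support size that it requires. We pass to the population game of \cite[Section 2.2]{bab}. Each player $i$ is replaced by $k$ players, and each of these receives the payoff $u_i$ of his own action against the empirical distributions of the other populations. This game is $1/k$-Lipschitz and has degree $2k$. The empirical distributions of a pure $\eps$-equilibrium would form an $\eps$-equilibrium of the original game with supports of size at most $k$, and no such equilibrium exists.
\end{proof}

\section{Discussion}\label{sec:disc}

In our games, player $0$ needs a large support because many others observe her, even though their findings reach her through only $d$ actions. The many observers are necessary, as a routine use of the Lov\'asz local lemma shows. Suppose that every player depends on at most $d$ others and also influences at most $d$ others. Replace each strategy of an exact equilibrium by the empirical distribution of $k$ independent samples. By \cite[Lemma 1]{bbp}, the probability that the payoff of some action of player $i$ moves by $\eps/2$ or more is at most $8m\eps^{-1}e^{-\eps^2k/8}$. This event is determined by the samples of the players on whom $i$ depends, so it shares samples with at most $d^2$ of the other such events. By the local lemma, all these events can be avoided with $k=O(\log(dm/\eps)/\eps^2)$, and the sampled profile is then an $\eps$-equilibrium. So the number of players is irrelevant on undirected graphs of bounded degree, while it matters under the definition of \cite{bab}.

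The assumption $d\ge2$ is necessary as well. In a game of degree one, the players who lie on cycles of the dependency graph form a game of their own, in which everyone influences one other player. The preceding argument applies to that game, and the remaining players can then choose pure best replies one after another. Hence supports of size $O(\log(m/\eps)/\eps^2)$ suffice in degree one, for any number of players.

We have not tried to optimize the constant $10^{-5}$, and we claim tightness only in the range of Corollary \ref{cor:tight}. The factor $\log(1/\eps)$ in Theorem \ref{theo:main} enters at one place: the starting pair in Lemma \ref{lem:pair} has size polynomial in $1/\eps$, and this size is then squared repeatedly.

\textbf{Open problem:} Can this factor be removed? That is, is there a constant $c>0$ such that for all $m^{-c}\le\eps\le c$ some $m$-action game of degree two requires support $c\log^2m/\eps^2$ in every Nash $\eps$-equilibrium?

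\begin{thebibliography}{99}

\bibitem{alt} Alth\"ofer, I. (1994) ``On Sparse Approximations to Randomized Strategies and Convex Combinations,'' \emph{Linear Algebra and its Applications} 199, 339--355.

\bibitem{ab} Arieli, I. and Babichenko, Y. (2017) ``Simple Approximate Equilibria in Games with Many Players,'' arXiv:1701.07956.

\bibitem{as} Azrieli, Y. and Shmaya, E. (2013) ``Lipschitz Games,'' \emph{Mathematics of Operations Research} 38, 350--357.

\bibitem{bab} Babichenko, Y. (2013) ``Small Support Approximate Equilibria in Large Games,'' arXiv:1305.2432.

\bibitem{bbp} Babichenko, Y., Barman, S., and Peretz, R. (2017) ``Empirical Distribution of Equilibrium Play and Its Testing Application,'' \emph{Mathematics of Operations Research} 42, 15--29. Statements are numbered as in arXiv:1310.7654.

\bibitem{dgp} Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009) ``The Complexity of Computing a Nash Equilibrium,'' \emph{SIAM Journal on Computing} 39, 195--259.

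\bibitem{pure} Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022) ``Pure-Circuit: Strong Inapproximability for PPAD,'' arXiv:2209.15149.

\bibitem{flm} Figiel, T., Lindenstrauss, J., and Milman, V. D. (1977) ``The Dimension of Almost Spherical Sections of Convex Bodies,'' \emph{Acta Mathematica} 139, 53--94.

\bibitem{gh} Giannopoulos, A. and Hartzoulaki, M. (2002) ``Random Spaces Generated by Vertices of the Cube,'' \emph{Discrete and Computational Geometry} 28, 255--273.

\bibitem{han} Hanner, O. (1956) ``Intersections of Translates of Convex Bodies,'' \emph{Mathematica Scandinavica} 4, 65--87.

\bibitem{ktk} Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. (1980) ``The Polynomial Solvability of Convex Quadratic Programming,'' \emph{USSR Computational Mathematics and Mathematical Physics} 20(5), 223--228.

\bibitem{lmm} Lipton, R. J., Markakis, E., and Mehta, A. (2003) ``Playing Large Games Using Simple Strategies,'' \emph{Proceedings of the 4th ACM Conference on Electronic Commerce}, pp. 36--41.

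\bibitem{milo} Milo, T. (2025) ``On the Figiel--Lindenstrauss--Milman Inequality,'' arXiv:2504.13571.

\end{thebibliography}
\end{document}
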